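# The worst-case delay of the Power Method on large stochastic matrices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Power Method; stochastic matrices; worst-case complexity; Jordan blocks; nonreversible Markov chains

**Abstract.** We determine, up to a factor $e^{o(n)}$, the worst 1-norm error of the Power Method on stochastic $n\times n$ matrices whose non-dominant eigenvalues have modulus at most $\rho<1$. It is the binomial tail produced by a single Jordan block. The result is uniform in $\rho$ and in the number of iterations, and it needs no reversibility. In particular, as $n\to\infty$, a fixed accuracy requires $(1+o(1))n/(1-\rho)$ iterations in the worst case. For fixed $\rho$, we also prove a Chernoff-type bound in terms of the whole spectrum, with an extra factor $\exp(O(n^{1-c}))$. Reversible chains with nonnegative eigenvalues are known to need no such factor. We construct nonreversible chains with real nonnegative eigenvalues for which it is at least $\exp(n^{1/20})$.

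## 1. Introduction

### 1.1. Motivation

Nesterov and Nemirovski [7] bound the 1-norm error of the Power Method $x_{k+1}=Ax_k$ by $2(1-\alpha)^k$, where $\alpha$ is the sum of the row minima of the column-stochastic matrix $A$. They contrast this with the Jordan form, which suggests that a large block should postpone convergence for about $n$ iterations. Their estimate has no such delay.

However, $1-\alpha$ can be much larger than the true asymptotic rate. Suppose that all non-dominant eigenvalues have modulus at most $\rho<1-\alpha$. By how much can the estimate be improved, and from which iteration on?

A rescaling reduces this question to the case $\alpha=0$. Let $d_k(A)$ be the norm of $A^k$, induced by the 1-norm, on vectors with zero sum. This is Dobrushin's coefficient of $A^k$, denoted by $\|A^k\|_{01}$ in [7]. Let $W(n,\rho,k)$ be its largest value over stochastic $n\times n$ matrices with the above bound on the eigenvalues. The pure birth chain, which has one large Jordan block, shows that
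$$W(n,\rho,k)\ \ge\ B(n,\rho,k)\overset{\rm def}{=}\Pr\{\mathrm{Bin}(k,1-\rho)\le n-2\}.\tag{1.1}$$

The closest earlier work is by Jerison [4], who builds on Fill [3] and Miclo [6]. He proved that the birth chain is the slowest among *reversible* chains with *nonnegative* eigenvalues and their limits. For general chains and fixed accuracy, his bound on the number of iterations has order $\frac n{1-\rho}(1+\ln\frac1{1-\rho})$. Passing to a power of $A$ removes the logarithm, but does not give the right constant.

Szehr, Reeb and Wolf [11] and Szehr [10] treat all power-bounded matrices by means of Blaschke products. For the spectrum of the birth chain, the exponential part of the estimates obtained in this way is
$$r^{-k}\Big(\frac{r-\rho}{1-r\rho}\Big)^{n-1},\qquad 1<r<1/\rho .$$
It falls below one only after $(n-1)\frac{1+\rho}{1-\rho}$ iterations.

We use the nonnegativity of the entries to replace $r-\rho$ by the optimal value $r(1-\rho)$. As a result, (1.1) is tight up to a factor $e^{o(n)}$, uniformly in $\rho$ and $k$. Thus, for large $n$, the estimate $(1-\alpha)^k$ for $d_k$ is essentially attained until iteration $n\frac{1-\alpha}{1-\alpha-\rho}$, and is exponentially pessimistic afterwards.

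One may then expect that the exact bound for reversible chains, in terms of the whole spectrum, holds whenever the eigenvalues are real and nonnegative. We show by an example that it fails by a superpolynomial factor.

### 1.2. Contents

Section 2 recalls the birth chains. In Section 3, we bound the adjugate of $I-zA$ by treating short and long cycles of the chain separately. This is the main tool, and Section 4 derives from it an estimate for a given spectrum (Theorem 1). In Section 5, we prove that (1.1) is asymptotically tight (Theorem 2) and return to the setting of [7]. Section 6 presents the nonreversible example (Theorem 3).

### 1.3. Notation

The coordinate vectors are $e_j$, and $\mathbf 1$ is their sum. For a matrix, $\|\cdot\|_1$ is the largest 1-norm of a column. The entry $A_{ij}$ is the probability of moving from $j$ to $i$, and $A_U$ is the principal submatrix on a set of states $U$.

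For $n\ge2$ and $0\le\rho<1$, let $\mathcal P_n(\rho)$ be the set of column-stochastic matrices with eigenvalues $1,\lambda_2,\dots,\lambda_n$ such that all $|\lambda_i|\le\rho$. Such a matrix has a unique stationary state $x^*$. The quantity
$$d_k(A)=\tfrac12\max_{i,j}\|A^ke_i-A^ke_j\|_1$$
is nonincreasing in $k$, and $d_k(A)\le\|A^k-x^*\mathbf 1^T\|_1\le2d_k(A)$. Put
$$p(z)=\prod_{i=2}^n(1-\lambda_iz),\qquad \chi(w)=\prod_{i=2}^n(w-\lambda_i),\qquad \Phi_A(r)=\prod_{i=2}^n\frac{r(1-\lambda_i)}{1-r\lambda_i}=\frac{\chi(1)}{\chi(1/r)}.$$
For $0<|z|<1/\rho$ and $w=1/z$, we have
$$\frac{\operatorname{adj}(I-zA)}{p(z)}=\frac{\operatorname{adj}(wI-A)}{\chi(w)}=I+\sum_{k\ge0}(A^{k+1}-A^k)z^{k+1}.\tag{1.2}$$
Indeed, the left side is analytic for $|z|<1/\rho$ and equals $(1-z)(I-zA)^{-1}$ for $|z|<1$. Also,
$$\frac{d\ln\Phi_A(r)}{d\ln r}=\sum_{i=2}^n\frac1{1-r\lambda_i}>0,\qquad 0<r<1/\rho.\tag{1.3}$$
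Hence $\Phi_A(r)$ changes by a bounded factor when $r$ moves by $O(1/n)$ within a fixed compact part of $(0,1/\rho)$.

## 2. Lower bounds from birth chains

Given $\lambda_2,\dots,\lambda_n\in[0,\rho]$, define
$$Ae_j=\lambda_{j+1}e_j+(1-\lambda_{j+1})e_{j+1}\quad(j<n),\qquad Ae_n=e_n.$$
The travel time from $1$ to $n$ is a sum of independent geometric variables,
$$\tau=\tau_2+\dots+\tau_n,\qquad \Pr\{\tau_i>t\}=\lambda_i^t,\quad t=0,1,\dots\tag{2.1}$$
Its generating function is $\Phi_A$. The last column of $A^k$ is $e_n$, and the smallest entry of the last row is $\Pr\{\tau\le k\}$. Therefore
$$d_k(A)=\Pr\{\tau>k\}\le r^{-k}\Phi_A(r),\qquad 1\le r<1/\rho.\tag{2.2}$$
Taking all $\lambda_i=\rho$ gives (1.1). By [4, Theorem 1.4], every irreducible reversible chain with the same nonnegative eigenvalues satisfies $d_k\le\Pr\{\tau>k\}$.

We need the standard comparison of a binomial tail with its Chernoff bound. Let $l=n-2\ge1$ and $k_0=l/(1-\rho)$. For real $k\ge0$, define the nonincreasing function
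$$J(k)=\inf_{0<\eta\le1-\rho}(\rho+\eta)^k\Big(\frac{1-\rho}\eta\Big)^l.$$

**Lemma 1.** *For integer $k\ge0$, we have $B(n,\rho,k)\le J(k)\le4nB(n,\rho,k)$. For $k\ge k_0$ and $\zeta>0$,*
$$J(k+\zeta k_0)\le\big((1+\zeta)e^{-\zeta}\big)^lJ(k).\tag{2.3}$$

**Proof.** The case $\rho=0$ is immediate, so let $\rho>0$. The inequality $B\le J$ is Chernoff's. If $k\le k_0$, then $J\le1$, while $B\ge1/(l+1)$ by Markov's inequality. If $k>k_0$, the choice $\eta=\rho l/(k-l)$ gives
$$J(k)\le\frac{\Pr\{\mathrm{Bin}(k,1-\rho)=l\}}{\Pr\{\mathrm{Bin}(k,l/k)=l\}}.$$
The variable in the denominator has mode $l$, and it is smaller than $2l$ with probability at least $1/2$. So the denominator is at least $1/(4l)$.

Finally, $\ln J$ is concave, and $J(k_0)=1$ by Bernoulli's inequality. Thus it suffices to check (2.3) at $k=k_0$, where we take $\eta=(1-\rho)/(1+\zeta)$. □

## 3. Short and long cycles

Let $A$ be a stochastic matrix on $V=\{1,\dots,n\}$. A *cycle* $c$ is a cyclically ordered list of $|c|\ge1$ distinct states. Its weight $\omega(c)$ is the product of the transition probabilities around it. For collections of cycles, weights multiply and lengths add.

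For a family $\mathcal C$ of cycles, define
$$Z[\mathcal C](z)=\sum_\Gamma(-1)^{\#\Gamma}\omega(\Gamma)z^{|\Gamma|},$$
where $\Gamma$ runs over sets of pairwise disjoint cycles of $\mathcal C$, including the empty set. Let $\mathcal C(U)$ consist of the cycles of $\mathcal C$ contained in $U$, and let $\mathcal A$ be the family of all cycles. The permutation expansion of determinants gives
$$D_U(z)\overset{\rm def}{=}\det(I-zA_U)=Z[\mathcal A(U)](z),\qquad
\operatorname{adj}(I-zA)_{ij}=\sum_{\gamma:\,j\to i}\omega(\gamma)z^{|\gamma|}D_{V\setminus\gamma}(z).\tag{3.1}$$
Here $\gamma$ is a self-avoiding path with $|\gamma|\ge0$ steps and probability $\omega(\gamma)$.

We use the inversion formula of Cartier and Foata [1], in the form given by Viennot [12]. A *heap* over $\mathcal C$ is a word in the alphabet $\mathcal C$, up to exchanges of adjacent disjoint cycles. Its *top* consists of the letters that can be moved to the last position. For any family $\mathcal T$, the formula states that, as formal power series,
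$$\frac{Z[\mathcal C\setminus\mathcal T]}{Z[\mathcal C]}=\sum_{\substack{H\text{ a heap over }\mathcal C\\ \mathrm{top}(H)\subseteq\mathcal T}}\omega(H)z^{|H|}.\tag{3.2}$$
Writing $\preceq$ for coefficientwise inequality, we get
$$1\preceq\frac{Z[\mathcal C\setminus\mathcal T]}{Z[\mathcal C]}\preceq\frac{Z[\mathcal C'\setminus\mathcal T]}{Z[\mathcal C']},\qquad\mathcal C\subseteq\mathcal C'.\tag{3.3}$$

Fix a family $\mathcal S$. We call its cycles *short* and all other cycles *long*. Write $Z_U=Z[\mathcal S(U)]$, $Z=Z_V$ and $D=D_V$. We say that $\mathcal S$ is *$R$-admissible* if none of the polynomials $Z_U$ vanishes in the disc $|z|\le R$.

The next estimate keeps the cancellations among short cycles and discards those among long cycles.

**Lemma 2.** *Let $\mathcal S$ be $R$-admissible, and let $0<s<1\le r\le R$. Then, for $|z|=r$,*
$$\|\operatorname{adj}(I-zA)\|_1\le\Big(\frac rs\Big)^{n-1}\frac{|Z(z)|}{Z(r)}\cdot\frac{Z(s)^2}{(1-s)D(s)}.\tag{3.4}$$

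**Proof.** In this proof, $\Gamma$ runs over sets of pairwise disjoint long cycles in $U$. Grouping the terms of $D_U$ by their long cycles, we obtain
$$D_U(z)=\sum_\Gamma(-1)^{\#\Gamma}\omega(\Gamma)z^{|\Gamma|}Z_{U\setminus\Gamma}(z).\tag{3.5}$$
For any $X\subseteq V$, the series $Z_X/Z$ and $1/Z_X$ have nonnegative coefficients by (3.3), and they converge for $|z|\le R$. Hence
$$|Z_X(z)|\le\frac{|Z(z)|}{Z(r)}Z_X(r)\le\frac{|Z(z)|}{Z(r)}Z_X(s).\tag{3.6}$$

Next, we claim that
$$\sum_\Gamma\omega(\Gamma)z^{|\Gamma|}\frac{Z_{U\setminus\Gamma}}{Z_U}\preceq\frac{Z_U}{D_U}\preceq\frac ZD.$$
By (3.2), the left side counts the heaps $H\Gamma$, where $H$ is a heap over $\mathcal S(U)$ whose top cycles all meet $\Gamma$. These heaps are distinct, and the top of $H\Gamma$ is $\Gamma$. The middle expression counts all heaps over $\mathcal A(U)$ with only long cycles on top. This proves the first inequality. The second is (3.3).

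No $D_U$ vanishes in the open unit disc, so these series converge at $s$. Therefore
$$\sum_\Gamma\omega(\Gamma)s^{|\Gamma|}Z_{U\setminus\Gamma}(s)\le\frac{Z_U(s)^2}{D_U(s)}\le D_U(s)\frac{Z(s)^2}{D(s)^2}.\tag{3.7}$$
Substitute (3.5), with $U=V\setminus\gamma$, into (3.1). Every term has $|\gamma|+|\Gamma|\le n-1$. By (3.6) and (3.7),
$$|\operatorname{adj}(I-zA)_{ij}|\le\Big(\frac rs\Big)^{n-1}\frac{|Z(z)|}{Z(r)}\cdot\frac{Z(s)^2}{D(s)^2}\,\operatorname{adj}(I-sA)_{ij}.$$
Each column of $\operatorname{adj}(I-sA)$ sums to $D(s)/(1-s)$, and (3.4) follows. □

To use (3.4), we need an admissible family with $Z$ close to $p$. We now show that admissibility follows from bounds on finitely many return probabilities. Proving the absence of zeros by a supersolution is a standard device in cluster expansions (see [9]). Here the supersolution comes from a truncated series.

**Lemma 3.** *Let $1<R<1/\theta$. There are $\beta>0$ and $T_0$, depending only on $R$ and $\theta$, with the following property. Suppose that $T\ge T_0$ is an integer, $V_0\subseteq V$, and*
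$$(A^t)_{jj}\le\theta^t\qquad\text{for all }j\in V_0,\ 1\le t\le T.\tag{3.8}$$
*Then the family $\mathcal S$ of all cycles in $V_0$ of length at most $\beta T$ is $R$-admissible.*

**Proof.** For $j\in U\subseteq V_0$, put $g_{j,U}=Z_{U\setminus j}/Z_U$. We have
$$Z_U=Z_{U\setminus j}-\sum_{c\in\mathcal S(U),\,c\ni j}\omega(c)z^{|c|}Z_{U\setminus c}.$$
Write $c=(v_1,\dots,v_{|c|})$ with $v_1=j$. Dividing by $Z_U$ and telescoping, we get
$$g_{j,U}=1+\sum_c\omega(c)\prod_{i=1}^{|c|}\big(z\,g_{v_i,\,U\setminus\{v_1,\dots,v_{i-1}\}}\big).$$
This is a system $g=F(zg)$, where $F$ is a polynomial map with nonnegative coefficients and degree at most $\beta T$. In each component, $\sum_c\omega(c)\le1$, since the cycles describe disjoint events for the chain started at $j$. Vector inequalities below are componentwise.

Fix $R<R_1<R_2<1/\theta$, and put $M=R_2/(1-\theta R_2)$. By (3.3),
$$1\preceq g_{j,U}\preceq D_{V\setminus j}/D=\sum_{t\ge0}(A^t)_{jj}z^t.$$
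Let $h$ be the truncation of $g$ at degree $T$. Then $R_2h(R_2)\le M$ by (3.8).

The polynomial $F(zh(z))$ agrees with $h(z)$ up to degree $T$. Its remaining coefficients are nonnegative, and those terms sum to at most $M^{\beta T}$ at $z=R_2$. Hence
$$F(R_1h(R_1))\le h(R_1)+(M^\beta R_1/R_2)^T.$$
Choose $\beta$ so that $M^\beta R_1/R_2<1$, and then $T_0$ so that the last term is at most $R_1/R-1$. Since $h(R_1)\ge1$, the vector $y=(R_1/R)h(R_1)$ satisfies $F(Ry)\le y$.

Now define $g^{(0)}=0$ and $g^{(m+1)}=F(zg^{(m)})$. By induction, $g^{(m)}$ has nonnegative coefficients, agrees with $g$ below degree $m$, and satisfies $g^{(m)}(R)\le y$. So all series $g_{j,U}$ converge absolutely for $|z|\le R$. The same holds for $1/Z_U=1/Z_{U\cap V_0}$, which is a product of such series. Thus $Z_U$ has no zeros in this disc. □

## 4. Convergence for a given spectrum

We can now extend the inequality in (2.2) to arbitrary chains, at a subexponential cost.

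**Theorem 1.** *Let $0\le\rho<1$ and $1<R<1/\rho$. There are $c\in(0,1)$ and $C>0$, depending only on $\rho$ and $R$, such that every $A\in\mathcal P_n(\rho)$ satisfies, for $1\le r\le R$,*
$$\|\operatorname{adj}(I-zA)\|_1\le\exp(Cn^{1-c})\,|p(z)|\,\Phi_A(r),\qquad|z|=r,\tag{4.1}$$
$$d_k(A)\le\exp(Cn^{1-c})\,r^{-k}\,\Phi_A(r),\qquad k\ge0.\tag{4.2}$$

**Proof.** Increasing $\rho$ slightly, we may assume that $\rho>0$. We may also assume that $n$ is large. Indeed, for bounded $n$, the function (1.2) is uniformly bounded on $|z|\le R$. Since $\Phi_A(r)\ge1$, both claims then follow from this bound and Cauchy's estimate.

Fix $R'$ and $\theta$ with $R<R'<1/\theta<1/\rho$, and put $T=\lfloor\ln n/\ln(1/\rho)\rfloor$. For $t\le T$,
$$\operatorname{tr}A^t\le1+n\rho^t\le2n\rho^t.$$
Let $V_0$ be the largest set satisfying (3.8), and let $n_1=n-|V_0|$. If $(A^t)_{jj}>\theta^t$, the same inequality holds for all multiples of $t$. So each $j\notin V_0$ violates (3.8) at some $t\in(T/2,T]$. Consequently,
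$$n_1\le\sum_{T/2<t\le T}2n(\rho/\theta)^t=O(n^{1-c_1})$$
for some $c_1\in(0,1)$. Let $\mathcal S$ be the $R'$-admissible family given by Lemma 3.

Let us compare $Z$ with $p$. Both polynomials have degree at most $n$, equal one at the origin, and have no zeros for $|z|\le R'$. Thus
$$\ln\frac{Z(z)}{p(z)}=\sum_{t\ge1}\frac{u_t}tz^t,\qquad|u_t|\le2n(R')^{-t}.$$
The polynomials $Z$ and $D_{V_0}$ agree up to degree $\beta T$. Hence, for $t\le\beta T$,
$$u_t=\operatorname{tr}A^t-\operatorname{tr}(A_{V_0})^t-1.$$
The difference of traces is the weight of closed walks of length $t$ that visit $V\setminus V_0$. Such a visit can occur at $t$ positions, so this weight is at most $t\sum_{j\notin V_0}(A^t)_{jj}\le tn_1$.

Split the series at $L=\lfloor c_2\ln n\rfloor$, where $c_2>0$ is so small that $L\le\beta T$ and $R^L\le n^{c_1/2}$. For $|z|\le R$, we obtain
$$\Big|\ln\frac{Z(z)}{p(z)}\Big|\le(n_1+1)LR^L+\frac{2n(R/R')^L}{1-R/R'}=O(n^{1-c})\tag{4.3}$$
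with some $c\in(0,1)$.

Apply Lemma 2 with $s=1-1/n$, so that $(1-s)D(s)=p(s)/n^2$. By (4.3), the right side of (3.4) is at most
$$\exp(O(n^{1-c}))\,n^2|p(z)|\Big(\frac rs\Big)^{n-1}\frac{p(s)}{p(r)}=\exp(O(n^{1-c}))\,n^2|p(z)|\frac{\Phi_A(r)}{\Phi_A(s)}.$$
By (1.3), $\Phi_A(s)$ is bounded away from zero. This proves (4.1).

Cauchy's estimate in (1.2) now gives $\|A^{k+1}-A^k\|_1\le\exp(Cn^{1-c})\Phi_A(r)r^{-k-1}$. For $r>1$, summation yields
$$d_k(A)\le\|A^k-x^*\mathbf 1^T\|_1\le\exp(Cn^{1-c})\,\Phi_A(r)\frac{r^{-k}}{r-1}.$$
After increasing $C$, this is (4.2) for $r\ge1+1/n$. For smaller $r$, use the estimate at $1+1/n$ together with (1.3). □

**Remark 1.** The number $K(A)=\sum_{i\ge2}(1-\lambda_i)^{-1}$ is Kemeny's constant. For fixed $\rho$ and small $\sigma$, (1.3) gives $\ln\Phi_A(e^\sigma)=\sigma K(A)+O(\sigma^2n)$. Take $\sigma=n^{-c/2}$ in (4.2). Then, for fixed $\rho$ and large $n$, every $A\in\mathcal P_n(\rho)$ reaches $d_k(A)\le\exp(-n^{1-c})$ within $K(A)+O(n^{1-c/2})$ iterations.

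**Remark 2.** If $A$ has an absorbing state, then $\Phi_A$ is the generating function of the running time of Wilson's spanning tree algorithm rooted there (see [5]). The absorption time is part of that running time, so (4.2) holds with no extra factor. This observation suggested our use of cycles.

## 5. The worst case for a given second eigenvalue

For $1\le r<1/\rho$ and $|\lambda|\le\rho$, the modulus of $\frac{1-\lambda}{1-r\lambda}=1+\frac{(r-1)\lambda}{1-r\lambda}$ is largest at $\lambda=\rho$. Therefore
$$\Phi_A\Big(\frac1{\rho+\eta}\Big)\le\Big(\frac{1-\rho}\eta\Big)^{n-1},\qquad0<\eta\le1-\rho.\tag{5.1}$$
Theorem 1 thus gives the Chernoff bound of the birth chain as long as $\eta$ stays away from zero. To cover all $k$ and $\rho$, we must also treat $\eta\to0$ and $\rho\to1$.

**Lemma 4.** *Fix $\rho_0\in(0,1)$ and $\delta>0$. For all sufficiently large $n$, we have $W(n,\rho,k)\le e^{\delta n}J(k)$ for all $\rho\in[0,\rho_0]$ and $k\ge0$.*

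**Proof.** Choose $\kappa\in(0,\frac{1-\rho_0}2]$, and then $\eta_0\in(0,\kappa/6)$, so that
$$4\sqrt{\frac\kappa{1-\rho_0}}+\frac{2\kappa}{1-\rho_0}\le\frac\delta4,\qquad\Big(\frac\kappa{6\eta_0}\Big)^{\kappa/24}\ge\frac3{1-\rho_0}.\tag{5.2}$$
The factor in Theorem 1 is $e^{o(n)}$ uniformly over all $\rho$ and $r$ with $\rho+\eta_0\le1/r\le1$. To see this, round $\rho$ up to a multiple $\rho'$ of $\eta_0/3$ and take $1/R=\rho'+\eta_0/3$. Only finitely many pairs $(\rho',R)$ occur.

Let $A\in\mathcal P_n(\rho)$ and $0<\eta\le1-\rho$. We must show that
$$d_k(A)\le e^{\delta n}(\rho+\eta)^k\Big(\frac{1-\rho}\eta\Big)^{n-2}.\tag{5.3}$$
For $\eta\ge\eta_0$, this follows from (4.2) and (5.1). Let $\eta<\eta_0$. We claim that, on the circle $|w|=\rho+\eta$,
$$\frac{\|\operatorname{adj}(wI-A)\|_1}{\prod_{i=4}^n|w-\lambda_i|}\le e^{\delta n/2}\Big(\frac{1-\rho}\eta\Big)^{n-3}.\tag{5.4}$$

*Case 1: $|w-\rho|\le\kappa$.* By (1.2) and (4.1),
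$$\|\operatorname{adj}(xI-A)\|_1\le e^{o(n)}\chi(1)\qquad\text{for real }x\in[\rho+\kappa,1].$$
Bernstein's lemma on the growth of polynomials implies the following. If a polynomial of degree at most $n$ is bounded by $M$ on a real interval of length $\ell$, then it is bounded by $M\exp(2n\sqrt{\Delta/\ell})$ within distance $\Delta$ of that interval. By duality, the same holds for matrix polynomials.

Here we can take $\Delta=2\kappa$, and $\ell\ge(1-\rho_0)/2$. Moreover, $|1-\lambda_2||1-\lambda_3|\le4$, and
$$\frac{|1-\lambda_i|}{|w-\lambda_i|}\le1+\frac{|1-w|}\eta\le\frac{1-\rho+2\kappa}\eta.$$
Thus (5.4) follows from the first condition in (5.2).

*Case 2: $|w-\rho|>\kappa$.* For $x\in[0,\rho]$, we have both $|w-x|\ge\rho-x$ and $|w-x|\ge\kappa-(\rho-x)$. Hence $|w-x|\ge\kappa/2$.

Since $\operatorname{tr}A\ge0$, the mean of $\lambda_2,\dots,\lambda_n$ lies in $[-\frac1{n-1},\rho]$. So, for large $n$, the mean of the distances $|w-\lambda_i|$ is at least $\kappa/3$. These distances lie in $[\eta,2]$. Therefore at least $\kappa(n-1)/12$ of them are at least $\kappa/6$. For large $n$, (5.2) gives
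$$\prod_{i=4}^n|w-\lambda_i|\ge\eta^{n-3}\Big(\frac\kappa{6\eta_0}\Big)^{\kappa n/24}\ge\eta^{n-3}\Big(\frac3{1-\rho_0}\Big)^n.$$
A determinant is bounded by the product of the 1-norms of its columns, so $\|\operatorname{adj}(wI-A)\|_1\le n2^n\le3^n$. This proves (5.4).

Finally,
$$A^k-x^*\mathbf 1^T=\frac1{2\pi \mathrm i}\oint_{|w|=\rho+\eta}\frac{w^k\operatorname{adj}(wI-A)}{(w-1)\chi(w)}\,dw.$$
On this circle, $|w-1|\ge(1-\rho_0)/2$. By the Cauchy–Schwarz inequality,
$$\frac1{2\pi}\oint\frac{|dw|}{|w-\lambda_2||w-\lambda_3|}\le\frac{\rho+\eta}{(\rho+\eta)^2-\rho^2}\le\frac1\eta.$$
Together with (5.4), this gives (5.3) for large $n$. □

**Theorem 2.** *For every $\delta>0$ there is $n_0$ such that, for all $n\ge n_0$, $\rho\in[0,1)$ and $k\ge0$,*
$$B(n,\rho,k)\le W(n,\rho,k)\le e^{\delta n}B(n,\rho,k).$$

**Proof.** The first inequality is (1.1). Put $\rho_0=e^{-\delta/4}$. By Lemmas 1 and 4, for large $n$ we have $W\le e^{\delta n/2}B$ whenever $\rho\le\rho_0$.

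Let $\rho>\rho_0$, and let $t$ be the smallest integer with $\rho^t\le\rho_0$. Then $\rho^t>\rho_0^2$. For $A\in\mathcal P_n(\rho)$ and $k'=\lfloor k/t\rfloor$,
$$d_k(A)\le d_{k'}(A^t)\le e^{\delta n/2}B(n,\rho^t,k').$$
Take all $\lambda_i=\rho$ in (2.1). The variables $\lceil\tau_i/t\rceil$ are geometric with parameter $\rho^t$. If their sum exceeds $k'$, then $\tau>k-nt$. Also, $\Pr\{\tau>j+1\}\ge\rho\Pr\{\tau>j\}$ for every integer $j$. Hence
$$B(n,\rho^t,k')\le\Pr\{\tau>k-nt\}\le\rho^{-nt}B(n,\rho,k)\le e^{\delta n/2}B(n,\rho,k).\qquad\square$$

The subexponential factor does not affect the leading term of the iteration count. Let $N_W$ and $N_B$ be the smallest $k$ for which $W(n,\rho,k)\le\epsilon$ and $B(n,\rho,k)\le\epsilon$, respectively.

**Corollary 1.** *Fix $\zeta\in(0,1)$. As $n\to\infty$, the following statements hold uniformly in $\rho\in[0,1)$.*

1. *If $k\le(1-\zeta)\frac n{1-\rho}$, then $W(n,\rho,k)=1-o(1)$.*
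2. *If $k\ge(1+\zeta)\frac n{1-\rho}$, then $W(n,\rho,k)\le e^{o(n)}\big((1+\zeta)e^{-\zeta}\big)^n$.*
3. *$N_W/N_B\to1$, uniformly also in $\epsilon\in(0,\frac12]$.*

**Proof.** Item 1 follows from (1.1) and Chebyshev's inequality. This also shows that $N_B\ge(1-\zeta)k_0$ for large $n$. Item 2 follows from Theorem 2 and Lemma 1. For $k\ge N_B+2\zeta k_0$ and large $n$, the same two results give
$$W(n,\rho,k)\le e^{o(n)}\big((1+\zeta)e^{-\zeta}\big)^{n-2}\,4n\,B(n,\rho,N_B)\le\epsilon.$$
Thus $N_B\le N_W\le N_B+2\zeta k_0+1$. Since $\zeta$ is arbitrary, Item 3 follows. □

We now return to the matrices considered in [7].

**Corollary 2.** *Let $0<\alpha<1$ and $0\le\rho<1-\alpha$. Among matrices in $\mathcal P_n(\rho)$ whose row minima sum to at least $\alpha$, the largest value of $d_k$ is*
$$(1-\alpha)^k\,W\Big(n,\frac\rho{1-\alpha},k\Big).$$

**Proof.** As in [7], such a matrix can be written as $A=(1-\alpha)\bar A+\alpha x_0\mathbf 1^T$, where $\bar A$ is stochastic and $x_0$ is a probability vector. On vectors with zero sum, $A=(1-\alpha)\bar A$. Hence $\bar A\in\mathcal P_n(\rho/(1-\alpha))$ and $d_k(A)=(1-\alpha)^kd_k(\bar A)$. Conversely, every such $\bar A$ produces a matrix $A$ of the required class. □

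By Corollary 1, the second factor drops from $1-o(1)$ to an exponentially small value around $k=n\frac{1-\alpha}{1-\alpha-\rho}$. This answers the question of Section 1.1.

**Example 1.** The equality $W=B$ does not always hold. The matrix
$$A=\begin{pmatrix}0&0&1/4\\1&0&3/4\\0&1&0\end{pmatrix}$$
has eigenvalues $1,-\frac12,-\frac12$, and $d_2(A)=1>\frac34=B(3,\frac12,2)$.

## 6. A slow nonreversible chain with nonnegative spectrum

We now show that the extra factor in Theorem 1 cannot be replaced by a polynomial in $n$, even for real nonnegative spectra.

**Theorem 3.** *For every sufficiently large $n$, there are an integer $k$ and an irreducible matrix $A\in\mathcal P_n(1/20)$ with real nonnegative eigenvalues such that*
$$d_k(A)\ \ge\ \exp(n^{1/20})\,10^{-k}\Phi_A(10)\ \ge\ \exp(n^{1/20})\Pr\{\tau>k\}.$$
*Here $\tau$ is defined by (2.1) from the eigenvalues of $A$.*

The chain will have many states with holding probability $3/5$, although its non-dominant eigenvalues are at most $1/20$. We hide these states from the spectrum by polynomial extrapolation. The shape of the chain, and the use of a dominant pole to obtain positivity, come from the theory of triangular phase-type distributions [2,8].

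**Proof.** The second inequality is the Chernoff bound in (2.2). We prove the first in four steps.

*1. A rational function close to one.* Put $a=3/5$ and $b=9/10$. Let $T$ be the largest integer with $2\cdot83^T\le n$, and let $m=\lfloor(5/4)^T\rfloor$. Since $(5/4)^{20}>83$, we have $m/n^{1/20}\to\infty$.

Take the nodes $x_i=i/(20T)$, $i=1,\dots,T$. The Lagrange basis polynomials for these nodes have integer values at $a$:
$$\ell_i=\prod_{j\ne i}\frac{12T-j}{i-j}=(-1)^{T-i}\binom{12T-1}{i-1}\binom{12T-i-1}{T-i}.$$
We have $\sum_i\ell_i=1$. By Vandermonde's identity, $\sum_i|\ell_i|\le\binom{24T}{T-1}\le66^T$. Define
$$\Theta(w)=\frac1{w-a}\prod_{i=1}^T(w-x_i)^{\ell_i}.$$
Then $\Theta(\infty)=1$, and comparison of residues gives
$$\frac{\Theta'(w)}{\Theta(w)}=-\frac1{w-a}\prod_{i=1}^T\frac{a-x_i}{w-x_i}.$$
For $|w|\ge4/5$, integration along a ray yields
$$|\ln\Theta(w)|\le5\int_{4/5}^\infty\Big(\frac{3/5}{u-1/20}\Big)^Tdu=\frac{15}{4(T-1)}\Big(\frac45\Big)^T.$$
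Consequently,
$$\Theta(w)^m=1+O(1/T)\qquad\text{uniformly for }|w|\ge4/5.\tag{6.1}$$
Also, $\Theta(w)^m=1+O(|w|^{-T})$ as $w\to\infty$.

*2. The matrix.* Let $N=n-1$. Form the list $\sigma_1,\dots,\sigma_N$ in the following order:

- $N_0$ zeros;
- each $x_i$ with $\ell_i<0$, repeated $m|\ell_i|$ times;
- the value $a$, repeated $m$ times;
- the value $b$, once.

Here $N_0$ is chosen to make the length equal to $N$. Since $m\sum_i|\ell_i|\le83^T\le n/2$, we have $N_0\ge14m$ for large $n$.

Label the states $0,\dots,N$, and define
$$Ae_j=\sigma_je_j+(1-\sigma_j)e_{j-1}\quad(j\ge1),\qquad Ae_0=\sum_{j=0}^N\xi_je_j.$$
Put $Q(w)=\prod_{j=1}^N(w-\sigma_j)$ and $\psi_j(w)=\prod_{i=1}^j\frac{1-\sigma_i}{w-\sigma_i}$. Taking the Schur complement at state $0$, we get
$$\det(wI-A)=Q(w)\,(w-f(w)),\qquad f=\sum_{j=0}^N\xi_j\psi_j.$$
The functions $Q\psi_0,\dots,Q\psi_N$ form a basis of the polynomials of degree at most $N$. The polynomial
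$$\chi(w)=Q(w)\frac{w\,\Theta(w)^m}{w-b}=w^{N_0+1}\prod_{\ell_i>0}(w-x_i)^{m\ell_i}\tag{6.2}$$
is monic of degree $N$. Hence there are unique real $\xi_j$ for which $\det(wI-A)=(w-1)\chi(w)$. For this choice, the eigenvalues other than $1$ lie in $[0,1/20]$, and
$$f(w)=\frac{(1-b)w}{w-b}-E(w),\qquad E(w)=\frac{w(w-1)}{w-b}\big(\Theta(w)^m-1\big).$$
In particular, $\sum_j\xi_j=f(1)=1$ and $\xi_0=f(\infty)=1-b$.

*3. Positivity.* Let $1\le j\le N$. The ratio $\psi_i/\psi_{j-1}$ is a polynomial for $i<j$, and it is $O(|w|^{-2})$ at infinity for $i>j$. Integrating over a large circle, we get
$$(1-\sigma_j)\xi_j=\frac1{2\pi\mathrm i}\oint\frac{f(w)}{\psi_{j-1}(w)}\,dw.$$
Shrink the circle to $|w|=4/5$. Only the pole at $b$ is crossed, so
$$(1-\sigma_j)\psi_{j-1}(b)\,\xi_j=b(1-b)\Theta(b)^m-\frac1{2\pi\mathrm i}\oint_{|w|=4/5}E(w)\prod_{i<j}\frac{w-\sigma_i}{b-\sigma_i}\,dw.\tag{6.3}$$
On this circle, a factor of the product has modulus at most $8/9$ if $\sigma_i=0$, at most $1$ if $\sigma_i\le1/20$, and at most $14/3$ if $\sigma_i=a$. The zeros come first, $N_0\ge14m$, and $(8/9)^{14}\cdot\frac{14}3<1$. Thus the product has modulus at most one.

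By (6.1), the right side of (6.3) equals $b(1-b)+O(1/T)$, uniformly in $j$. So, for large $n$, all $\xi_j$ are positive, and $A$ is stochastic and irreducible.

*4. Slow convergence.* Let $j_0=N-m-1$ be the last state with $\sigma_j\le1/20$. The only self-avoiding path of positive weight from $j_0$ to $0$ descends one state at a time. The matrix on the remaining states is triangular. By (3.1),
$$\operatorname{adj}(wI-A)_{0,j_0}=(w-a)^m(w-b)\prod_{i\le j_0}(1-\sigma_i).$$
Take $z=10(1-1/n)$ and $w=1/z$. By (6.2), $\chi(1)=Q(1)\Theta(1)^m/(1-b)$. Therefore
$$\frac{|\operatorname{adj}(wI-A)_{0,j_0}|}{\chi(w)}=\Big(\frac{a-w}{1-a}\Big)^m\frac{b-w}{\Theta(1)^m}\,\Phi_A(z)\ge c_0\Big(\frac54\Big)^m\Phi_A(10)\tag{6.4}$$
with an absolute constant $c_0>0$. Here we used (1.3), (6.1), and $\frac{a-w}{1-a}=\frac54-O(1/n)$.

Let $M=\max_k10^kd_k(A)$. This maximum exists, since the non-dominant eigenvalues are at most $1/20$. The vector $A^k(Ae_{j_0}-e_{j_0})$ has zero sum and 1-norm at most $2d_k(A)$, so its entries are at most $d_k(A)$ in modulus. By (1.2), the left side of (6.4) is at most
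$$\sum_{k\ge0}d_k(A)z^{k+1}\le10nM.$$
Hence $M\ge\frac{c_0}{10n}(5/4)^m\Phi_A(10)\ge\exp(n^{1/20})\Phi_A(10)$ for large $n$. □

Thus, for $\rho=1/20$, $r=10$ and large $n$, the logarithm of the best factor in (4.2) lies between $n^{1/20}$ and $Cn^{1-c}$. We have not determined its exact order. Theorem 3 compares a chain with the birth chain of the *same spectrum*, so it does not exclude a much smaller factor in Theorem 2. Whether $W/B$ is bounded by an absolute constant remains open.

## References

[1] P. Cartier, D. Foata, Problèmes combinatoires de commutation et réarrangements, Lecture Notes in Mathematics 85, Springer, 1969.

[2] A. Cumani, On the canonical representation of homogeneous Markov processes modelling failure-time distributions, Microelectron. Reliab. 22 (1982) 583–602.

[3] J.A. Fill, On hitting times and fastest strong stationary times for skip-free and more general chains, J. Theoret. Probab. 22 (2009) 587–600.

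[4] D. Jerison, General mixing time bounds for finite Markov chains via the absolute spectral gap, arXiv:1310.8021, 2013.

[5] P. Marchal, Loop-erased random walks, spanning trees and Hamiltonian cycles, Electron. Commun. Probab. 5 (2000) 39–50.

[6] L. Miclo, On absorption times and Dirichlet eigenvalues, ESAIM Probab. Stat. 14 (2010) 117–150.

[7] Yu. Nesterov, A. Nemirovski, Finding the stationary states of Markov chains by iterative methods, Appl. Math. Comput. 255 (2015) 58–65.

[8] C.A. O'Cinneide, Phase-type distributions and invariant polytopes, Adv. Appl. Probab. 23 (1991) 515–535.

[9] A.D. Scott, A.D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, J. Stat. Phys. 118 (2005) 1151–1261.

[10] O. Szehr, Eigenvalue estimates for the resolvent of a non-normal matrix, arXiv:1305.7208, 2013.

[11] O. Szehr, D. Reeb, M.M. Wolf, Spectral convergence bounds for classical and quantum Markov processes, arXiv:1301.4827, 2013.

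[12] G.X. Viennot, Heaps of pieces, I: Basic definitions and combinatorial lemmas, in: Combinatoire énumérative, Lecture Notes in Mathematics 1234, Springer, 1986, pp. 321–350.
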